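# Commitment and the *w*-value: A Sharp Leakage Threshold for Core Stability under Proportional Pollution Damages

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a pollution agreement can be stable when a deviating coalition commits to its emissions before the outsiders choose theirs. Suppose that $I$ agents have arbitrary, heterogeneous concave revenues and bear shares $\theta_1\ge\dots\ge\theta_I>0$ of a convex damage, under standard regularity conditions. Suppose also that no agent offsets more than a fraction $\kappa/(1+\kappa)$ of a change in the others' emissions. We prove that every such economy has a stable allocation if and only if
$$\kappa\le\min\Big\{1,\ \min_{1\le k<I}\frac{1-\theta_k}{k\theta_k}\Big\}.$$
We also obtain the exact condition for agent-specific bounds, and a sufficient condition for non-proportional damages. The *w*-value of Fan and Wang has no such guarantee for any $\kappa>0$. Our stable allocation comes from a network flow. It is implemented by the same market as the *w*-value, with different initial permits.

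**Keywords:** *w*-value; Pollution-control game; Commitment; Core; Leakage; Permit allocation

## 1. Introduction

A polluter that can bind itself in advance has a reason to emit more. A larger pollution stock raises everyone else's marginal damage, so the others abate, and part of the burden passes to them. This first-mover effect is familiar from the private provision of public goods (Varian, 1994). It matters for environmental agreements, because a country that withdraws may lock in its emissions before the others adjust.

Cooperative game theory has studied withdrawal under two timings. In the γ-core of Chander and Tulkens (1997), the deviating coalition and the individual outsiders move simultaneously. This core is known to be non-empty for heterogeneous agents under general convexity assumptions (Helm, 2001; see also Stamatopoulos, 2018). Currarini and Marini (2003) let the coalition move first, as the signatories do in Barrett (1994). They prove non-emptiness for a class of games with strategic complements, and they treat oligopoly and public-good applications. Marini (2013) considers the environmental application, and Hou, Lardon and Driessen (2017) consider linear oligopoly. Emissions, however, are strategic substitutes. For that case, the first-mover existence results known to us rely on identical agents or particular functional forms.

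Fan and Wang (2025) propose the *w*-value, which is the outcome of a market with personalized pollution prices and with Nash emissions as permit endowments. Their Definition 1 lets a coalition optimize against the outsiders' best-response mapping, so it describes a first mover. Their stability proof uses the comparative statics of simultaneous play, and the two values are treated as equivalent. In general the values differ. This raises a question: does the *w*-value resist the deviations described in that definition, and if it does not, when does some other allocation of the permits resist them?

We answer this question for proportional damages. Call the fraction of a change in others' emissions that an agent offsets its *leakage rate*. We first show that a single agent can block the *w*-value, however small the leakage rates are (Proposition 1). We then determine exactly which bounds on leakage guarantee a stable allocation (Proposition 4). A common bound gives the threshold in the abstract (Proposition 5). With equal damage shares, the critical leakage rate is one half, whatever the number of agents and however different their revenues.

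The construction reimburses each agent for its net abatement cost and charges that cost to the other agents. A first mover can escape some of these charges by forcing outsiders to abate, but only by raising the stock and suffering convex damage. We assign the charges so that this damage always covers the escaped payments. The assignment is a network flow problem, and its feasibility is sufficient for stability with arbitrary convex damages (Proposition 3). With proportional damages, each violated cut condition yields an economy with an empty core.

Section 2 sets out the model. Section 3 examines the *w*-value, and Section 4 constructs stable allocations and derives the threshold. Section 5 interprets the results, Section 6 works through an example, and Section 7 closes. Proofs are in the appendices.

## 2. Pollution-control model with commitment

### 2.1. Setting and notation

The set of agents is $N=\{1,\dots,I\}$, with $I\ge2$. Agent $i$ emits $s_i\ge0$, and the stock is $S=S_0+\sum_i s_i$, where $S_0\ge0$. Welfare is $w_i(s)=u_i(s_i)-d_i(S)$ and is transferable. For a vector $a$ we write $a(C)=\sum_{i\in C}a_i$, and for a number $x$ we write $x^+=\max\{x,0\}$.

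**Assumption 1.** Each $u_i$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and $u_i'$ decreases strictly from $+\infty$ to $0$. Each $d_i$ is continuously differentiable on $[0,\infty)$, and $d_i'$ is nonnegative and strictly increasing.

An *economy* always satisfies Assumption 1. It is *smooth* if all these functions are infinitely differentiable on $(0,\infty)$, with $u_i''<0<d_i''$.

The replacement function of agent $i$ (Cornes and Hartley, 2007) is
$$r_i(S)=(u_i')^{-1}\big(d_i'(S)\big),\qquad S>0 .$$
It is positive, continuous and strictly decreasing. Agent $i$ plays a best response exactly when $s_i=r_i(S)$. Where $r_i'=-c$, the best response has slope $-c/(1+c)$ in the others' emissions, so the leakage rate is $c/(1+c)$.

The unique Nash equilibrium $\tilde s$ is given by $\tilde S=S_0+\sum_i r_i(\tilde S)$ and $\tilde s_i=r_i(\tilde S)$. Put $\tilde w_i=w_i(\tilde s)$. The unique Pareto optimum $s^*$ is interior, and we denote its stock by $S^*$ and its total welfare by $W^*$. The associated prices are
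$$T_i=d_i'(S^*)>0,\qquad t=T(N)=u_j'(s_j^*)\quad\text{for all }j .$$
Put $\hat s_j=r_j(S^*)$. Since $u_j'(\hat s_j)=T_j<t$, we have $s_j^*<\hat s_j$. Summing over $j$ shows that $S^*<\tilde S$.

### 2.2. The market and the commitment core

Under Price Constraint I of Fan and Wang (2025), initial permits $\bar s$ lead to emissions $s^*$ and give agent $i$
$$w_i(s^*)+t(\bar s_i-s_i^*)+T_i\big(s^*(N)-\bar s(N)\big). \tag{1}$$
The *w*-value is the case $\bar s=\tilde s$:
$$W_i=w_i(s^*)+t(\tilde s_i-s_i^*)+T_i(S^*-\tilde S). \tag{2}$$

Suppose that a coalition $C$ commits to $(s_i)_{i\in C}$. The outsiders then have a unique Nash equilibrium. It is $s_j=r_j(S)$, where $S$ solves
$$S-\sum_{j\notin C}r_j(S)=S_0+s(C). \tag{3}$$
The left side of (3) is strictly increasing in $S$.

**Definition 1 (commitment core).** The commitment value $v(C)$ is the supremum of $\sum_{i\in C}w_i(s)$ over the profiles obtained in this way. The *commitment core* consists of the vectors $X$ with $X(N)=W^*$ and $X(C)\ge v(C)$ for every nonempty $C\subseteq N$.

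This is the literal content of Definitions 1 and 2 of Fan and Wang, and it is the sequential core of Currarini and Marini. A coalition can always commit to its simultaneous-move emissions. Hence the commitment core is contained in the usual γ-core, and $v(\{i\})\ge\tilde w_i$.

**Definition 2.** Let $\theta_i>0$ with $\theta(N)=1$, and let $\kappa_i>0$. The class $\mathcal E(\theta,\kappa)$ consists of the economies in which $d_i=\theta_iD$ for some common function $D$, and each $r_i$ is $\kappa_i$-Lipschitz on $[S^*,\infty)$.

Thus agent $i$'s leakage rate is at most $\kappa_i/(1+\kappa_i)$ at stocks above the optimal one. Our counterexamples satisfy this bound at every stock.

## 3. Analysis of the *w*-value under commitment

All our general negative results come from one family of economies. In it, marginal damage rises quickly from about $q$ to about $1$ at the Nash stock, and only the agents in a set $J$ have much to abate.

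**Lemma 1.** Fix $\theta$, $\kappa$, $J\subseteq N$ and $q\in(0,1)$. For every sufficiently small $\varepsilon>0$, there is a smooth economy in $\mathcal E(\theta,\kappa)$ such that
$$v(\{i\})-\tilde w_i\ \ge\ \theta_i\big[q\big(1+\kappa(J\setminus\{i\})\big)-1\big]^+-O(\varepsilon)\qquad(i\in N), \tag{4}$$
$$W^*-\tilde w(N)\ \le\ \sum_{j\in J}\kappa_j(q-\theta_j)^++O(\varepsilon), \tag{5}$$
$$W_i-\tilde w_i\ \le\ O(\varepsilon)\qquad(i\notin J). \tag{6}$$
The implied constants depend only on $\theta$, $\kappa$ and $q$.

The proof is in Appendix A. Taking $J=\{j\}$ and $1/(1+\kappa_j)<q<1$ in (4) and (6) gives the following result.

**Proposition 1.** For every $\theta$, $\kappa$, $j\in N$ and $\eta\in(0,1)$, there is a smooth economy in $\mathcal E(\theta,\kappa)$ in which every $i\ne j$ satisfies
$$W_i-\tilde w_i<\eta\,\big(v(\{i\})-\tilde w_i\big).$$
In particular, each of these agents blocks the *w*-value alone.

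The *w*-value leaves the rent on cheap abatement with the agent that supplies it. A first mover can obtain the same abatement without paying that rent. The next result locates the threat more precisely.

**Proposition 2.** The following statements hold in every economy.

(i) A commitment that gives $C$ more than $W(C)$ must raise the stock above $\tilde S$.

(ii) If $s_i^*\le\tilde s_i$ for all $i$, then the *w*-value is in the commitment core if and only if $W_i\ge v(\{i\})$ for all $i$.

The proof is in Appendix B. In a simultaneous deviation, $s_i\le r_i(S)$ for all $i$, so $S\le\tilde S$. Part (i) therefore confirms Fan and Wang's stability result under simultaneous play, and its proof is essentially theirs.

## 4. Analysis of the commitment core

### 4.1. Compensation schedules

We replace the constant prices $T_i$ by prices that vary from one unit of abatement to the next, in the spirit of the cost shares of Mas-Colell and Silvestre (1989).

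**Definition 3.** A *compensation schedule* is a family of Borel functions $p_{ji}:(0,\infty)\to[0,T_i]$, for $i\ne j$, such that
$$\sum_{i\ne j}p_{ji}(z)=\min\big\{(u_j'(z)-T_j)^+,\ t-T_j\big\}. \tag{7}$$
With $P_{ji}(s)=\int_s^\infty p_{ji}(z)\,dz$, the associated allocation is
$$X_i=w_i(s^*)+\sum_{k\ne i}P_{ik}(s_i^*)-\sum_{j\ne i}P_{ji}(s_j^*). \tag{8}$$

Here $p_{ji}(z)$ is what $i$ pays $j$ for giving up the unit $z$. Equation (7) forces $p_{ji}=T_i$ on $(0,s_j^*]$ and $p_{ji}=0$ on $[\hat s_j,\infty)$. The payments cancel in the aggregate, so $X(N)=W^*$.

The *proportional schedule* assigns to $i$ the fraction $T_i/(t-T_j)$ of the right side of (7). Its allocation is
$$X_i^\circ=w_i(s^*)+K_i-\sum_{j\ne i}\frac{T_i}{t-T_j}K_j,\qquad K_j=\int_{s_j^*}^{\hat s_j}\big(u_j'(z)-T_j\big)\,dz. \tag{9}$$
Chander and Tulkens (1997) also share costs in proportion to marginal damages. In (9), however, costs are measured from $\hat s_j$ rather than from Nash emissions.

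Define
$$B_i(S)=d_i(S)-d_i(S^*)-T_i(S-S^*)\ge0,\qquad \delta_i(S)=B_i'(S)=d_i'(S)-T_i .$$

**Lemma 2.** The allocation (8) is in the commitment core if
$$\sum_{j\ne i}P_{ji}\big(r_j(S)\big)\le B_i(S)\qquad\text{for all }i\in N\text{ and }S\ge S^*. \tag{10}$$

The proof is in Appendix C. Condition (10) concerns one agent at a time, yet it deters every coalition. The next result gives a condition under which it can be met, without assuming proportional damages.

**Proposition 3.** Suppose that each $r_j$ is locally Lipschitz on $[S^*,\infty)$, with $|r_j'|\le c_j$ almost everywhere for a finite, nonnegative Borel function $c_j$. Suppose that, for all $S\ge S^*$ and $J\subseteq N$,
$$\sum_{j\in J}c_j(S)\min\{\delta_j(S),\,t-T_j\}\ \le\ \sum_{i\in N}\min\Big\{\delta_i(S),\ T_i\sum_{j\in J\setminus\{i\}}c_j(S)\Big\}. \tag{11}$$
Then some compensation schedule satisfies (10), and the commitment core is non-empty.

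The proof is in Appendix D.

### 4.2. Characterization of guaranteed stability

For proportional damages, this construction succeeds whenever existence can be guaranteed for the class.

**Proposition 4.** Fix $\theta$ and $\kappa=(\kappa_1,\dots,\kappa_I)$. The following statements are equivalent.

(a) Every economy in $\mathcal E(\theta,\kappa)$ has a non-empty commitment core.

(b) Every smooth economy in $\mathcal E(\theta,\kappa)$ satisfies $\sum_i v(\{i\})\le W^*$.

(c) For all $J\subseteq N$ and $q\in[0,1]$,
$$\sum_{i\in N}\theta_i\big[q\big(1+\kappa(J\setminus\{i\})\big)-1\big]^+\ \le\ \sum_{j\in J}\kappa_j(q-\theta_j)^+. \tag{12}$$

When they hold, the commitment core contains an allocation of the form (8).

The proof is in Appendix E. Both sides of (12) are piecewise linear in $q$, so only finitely many inequalities need to be checked. For a common bound they can be solved explicitly.

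**Proposition 5.** Let $\theta_1\ge\dots\ge\theta_I$, and let all $\kappa_i$ equal a number $\kappa>0$. Every economy in $\mathcal E(\theta,\kappa)$ has a non-empty commitment core if and only if
$$\kappa\le\kappa^*(\theta):=\min\Big\{1,\ \min_{1\le k<I}\frac{1-\theta_k}{k\theta_k}\Big\}. \tag{13}$$

**Proposition 6.** Suppose that $\sum_{j\ne i}\kappa_j\theta_j/(1-\theta_j)\le1$ for all $i$. Then the explicit allocation (9) is in the commitment core of every economy in $\mathcal E(\theta,\kappa)$. This covers the whole range (13) when the shares are equal or when $I=2$.

Both proofs are in Appendix F.

## 5. Discussion

*Implementation.* Any efficient allocation can be reached by a suitable choice of permits (Fan and Wang, 2025, Lemma 7). For $X$ in (8), take
$$\bar s_i=\tilde s_i+\frac{X_i-W_i}{t}+MT_i . \tag{14}$$
Substitution in (1) gives $X_i$ for every real $M$, and a large $M$ makes all permits nonnegative. Prices and emissions are the same as under the *w*-value.

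*The size of the threshold.* With equal shares, $\kappa^*=1$. Each agent may then have a leakage rate of $1/2$, and the $I-1$ followers of a single leader may jointly offset the fraction $(I-1)/I$ of its extra emissions.

More generally, $\theta_k\le1/k$ gives $(1-\theta_k)/(k\theta_k)\ge1/2$ for $k\ge2$. Under proportional damages, leakage rates of at most $1/3$ therefore suffice whenever no agent bears more than two thirds of the damage. No positive bound works for all shares, since $\kappa^*\to0$ as $\theta_1\to1$. Table 1 gives some values.

**Table 1**
Critical leakage rates

| Damage shares | $\kappa^*$ | Critical leakage rate |
|---|---|---|
| Equal, any $I$ | $1$ | $1/2$ |
| $(0.5,\,0.3,\,0.2)$ | $1$ | $1/2$ |
| $(0.4,\,0.4,\,0.2)$ | $3/4$ | $3/7$ |
| $(0.8,\,0.1,\,0.1)$ | $1/4$ | $1/5$ |

*The size of the failure.* Suppose that $\kappa>(1-\theta_k)/(k\theta_k)$ for some $k<I$. Apply Lemma 1 with $J=\{1,\dots,k\}$ and $q=\theta_k$. The total gain from cooperation tends to zero, while agent $I$'s gain from commitment stays bounded away from zero. One agent can thus secure an arbitrarily large multiple of the whole cooperative surplus.

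*Scope.* Propositions 4 and 5 characterize guarantees over a class of economies. They do not say that every economy above the threshold has an empty commitment core. For non-proportional damages we prove only the sufficiency of (11).

## 6. An illustrative example

### 6.1. Calculation steps

(1) Find $\tilde s$, $s^*$, the prices $t$ and $T_i$, and the reference emissions $\hat s_i$.

(2) If Proposition 6 applies, compute (9). Otherwise check (11), solve the flow problems of Appendix D, and compute (8).

(3) Convert the allocation into permits by (14).

### 6.2. A two-agent economy

Let $S_0=0$ and $d_1(S)=d_2(S)=S^2/2$. On $[5,55]$, let
$$u_1'(s)=\max\{80-2s,\ 60-s\},\qquad u_2'(s)=60-s .$$
Outside this interval, extend each marginal revenue continuously by constant multiples of $1/s$. Then
$$\tilde s=(20,20),\qquad s^*=(15,10),\qquad T_1=T_2=25,\qquad \hat s=(35,35).$$
Both replacement functions are 1-Lipschitz on $[25,\infty)$, so Proposition 6 applies.

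Regard a leader's payoff as a function of the stock that it induces. For either leader, this payoff increases for $S<40$ and decreases for $S>55$. On $[40,55]$ its derivative is $240-5S$ for agent 1 and $150-13S/4$ for agent 2. The gains from commitment are therefore $160$ and $800/13$. In (9), $K_1=212.5$ and $K_2=312.5$.

**Table 2**
Welfare gains over the Nash equilibrium

| | Agent 1 | Agent 2 |
|---|---|---|
| Commitment value | $160$ | $800/13\approx61.5$ |
| *w*-value, permits $(20,\,20)$ | $137.5$ | $162.5$ |
| Allocation (9), permits $(20.5,\,19.5)$ | $162.5$ | $137.5$ |

Agent 1 blocks the *w*-value by committing to emit $36$, which drives agent 2 down to $12$. Moving half a permit from agent 2 to agent 1 makes the agreement stable.

## 7. Conclusion

The *w*-value resists simultaneous deviations, but no positive bound on leakage protects it against a first mover. Under proportional damages, another permit allocation in the same market is guaranteed to do so exactly when the leakage bounds satisfy (12), or (13) for a common bound. It remains open to find an exact condition for a fixed profile of non-proportional damage functions.

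## Appendix A. Proof of Lemma 1

**Step 1: Construction.** Let $0<\varepsilon\le q(1-\max_i\theta_i)$. Put $\ell_j=\kappa_j$ for $j\in J$ and $\ell_j=0$ otherwise. Choose smooth bijections $\rho_j:\mathbb R\to(0,\infty)$ with
$$-\kappa_j\le\rho_j'<0,\qquad \rho_j(0)=\ell_j+\varepsilon,\qquad \rho_j(1)\le\varepsilon,$$
each equal to a multiple of $e^{-y}$ for large $y$. For $j\in J$, this is done by taking slope $-\kappa_j$ on $[0,1]$.

Set $S_0=0$ and $\tilde S=\sum_j\rho_j(0)$. Choose $L>\tilde S$ such that $\rho_j(-L)\ge\rho_j(0)+1+\ell(N)$ for all $j$. Then choose a smooth bijection $m:\mathbb R\to(0,\infty)$, with $m'>0$ and affine for large $y$, such that
$$m(-L)=q-\varepsilon,\qquad m(-\varepsilon)=q,\qquad m(0)=1,\qquad m(1)=1+\varepsilon .$$
Define
$$D(S)=\int_0^S m(z-\tilde S)\,dz,\qquad d_j=\theta_jD,\qquad u_j(s)=\theta_j\int_0^s m\big(\rho_j^{-1}(z)\big)\,dz .$$
The last integrand is $O(\log(1/z))$ near zero, so $u_j$ is finite. The economy is smooth and satisfies Assumption 1. Its replacement functions are $r_j(S)=\rho_j(S-\tilde S)$. It therefore lies in $\mathcal E(\theta,\kappa)$, and its Nash emissions are $\tilde s_j=\rho_j(0)$.

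**Step 2: Commitment values.** Let agent $i$ commit to $\tilde s_i+x$, where $x=1+\ell(N\setminus\{i\})$. By (3), the stock rises by the number $y$ that solves
$$y+\sum_{j\ne i}\big(\rho_j(0)-\rho_j(y)\big)=x .$$
The left side is zero at $y=0$ and at least $x$ at $y=1$. Hence $0<y\le1$, and agent $i$'s damage rises by at most $\theta_i(1+\varepsilon)$. By the choice of $L$, its revenue rises by at least $\theta_i(q-\varepsilon)x$. Together with $v(\{i\})\ge\tilde w_i$, this proves (4).

**Step 3: Upper bounds.** Let $\lambda\in[q-\varepsilon,1]$. We claim that, for all $s\ge0$ and $S\ge0$,
$$u_j(s)-u_j(\tilde s_j)-\lambda(s-\tilde s_j)\le\ell_j(\lambda-\theta_j)^++(1+\kappa_j)\varepsilon, \tag{A.1}$$
$$\lambda(S-\tilde S)-D(S)+D(\tilde S)\le(1+\tilde S)\varepsilon. \tag{A.2}$$

Consider (A.1). On $(0,\tilde s_j]$ we have $u_j'\ge\theta_j$, and this interval has length $\ell_j+\varepsilon$. This settles the case $s\le\tilde s_j$. Above $\tilde s_j$ we have $u_j'\le1$. Above $\rho_j(-\varepsilon)\le\tilde s_j+\kappa_j\varepsilon$ we have $u_j'\le\theta_jq\le\lambda$. This settles the case $s\ge\tilde s_j$.

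The left side of (A.2) is nonpositive when $S\ge\tilde S$. Otherwise it equals $\int_{S-\tilde S}^0(m(y)-\lambda)\,dy$. The integrand is at most $1$ on $[-\varepsilon,0]$ and at most $\varepsilon$ below $-\varepsilon$, which proves (A.2).

Evaluate both bounds at the optimum, and note that $\tilde S=\ell(N)+I\varepsilon$ is bounded. With $\lambda=q$, summing (A.1) over $j$ and adding (A.2) gives (5).

Finally, $0<S^*<\tilde S<L$ implies $t=m(S^*-\tilde S)\in[q-\varepsilon,1]$. Take $\lambda=t$. By (2), $W_i-\tilde w_i$ equals the left side of (A.1) for agent $i$ plus $\theta_i$ times the left side of (A.2). Since $\ell_i=0$ for $i\notin J$, (6) follows. □

## Appendix B. Proof of Proposition 2

Let $s$ result from a commitment by $C$. Put $x=s-\tilde s$, $\Delta=S-\tilde S$ and $b_j=\tilde s_j-r_j(S)$. Each $b_j$ has the sign of $\Delta$, and
$$x(C)=\Delta+b(N\setminus C).$$
The tangent inequalities for $u_i$ and $d_i$ at the optimum give
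$$w_i(s)\le W_i+tx_i-T_i\Delta. \tag{B.1}$$

(i) If $\Delta\le0$, then $x(C)\le\Delta$. Summing (B.1) bounds the coalition's welfare by $W(C)+(t-T(C))\Delta\le W(C)$.

(ii) Necessity is immediate. For sufficiency, part (i) lets us assume $\Delta>0$. Then $x(C)>0$, so we can choose $z_i\in[0,x_i^+]$ for $i\in C$ with $z(C)=x(C)$. We claim that
$$w_i(s)\le W_i+t(x_i-z_i)\qquad(i\in C). \tag{B.2}$$

If $x_i\le0$, then $z_i=0$, and (B.2) follows from (B.1).

If $x_i>0$, note that $z_i\le x(C)\le\Delta+b(N\setminus\{i\})$. By (3), a commitment by $i$ alone to $\tilde s_i+z_i$ produces a stock of at most $S$. Hence
$$u_i(\tilde s_i+z_i)-d_i(S)\le v(\{i\})\le W_i .$$
Since $\tilde s_i\ge s_i^*$, we have $u_i'\le t$ above $\tilde s_i$, and (B.2) follows.

Summing (B.2) over $C$ gives $\sum_{i\in C}w_i(s)\le W(C)$. □

## Appendix C. Proof of Lemma 2

Let $s$ result from a commitment by $C$. Payments within $C$ cancel in $X(C)$, and
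$$d_i(S)-d_i(S^*)=T_i\sum_{j\in N}(s_j-s_j^*)+B_i(S).$$
Therefore
$$X(C)-\sum_{i\in C}w_i(s)=\sum_{j\in C}\alpha_j+\sum_{i\in C}\Big[B_i(S)+\sum_{j\notin C}\beta_{ji}\Big], \tag{C.1}$$
where
$$\alpha_j=\sum_{i\notin C}P_{ji}(s_j^*)-\int_{s_j^*}^{s_j}\big(u_j'(z)-T(C)\big)\,dz,\qquad \beta_{ji}=T_i(s_j-s_j^*)-P_{ji}(s_j^*).$$

**Step 1: $\alpha_j\ge0$.** If $s_j\le s_j^*$, the oriented integral is nonpositive, because $u_j'\ge t\ge T(C)$ below $s_j^*$. For $z\ge s_j^*$ we have $u_j'(z)\le t$, so (7) gives
$$u_j'(z)-T_j\le\sum_{i\ne j}p_{ji}(z)\le T(C)-T_j+\sum_{i\notin C}p_{ji}(z).$$
Integrating this inequality settles the case $s_j\ge s_j^*$.

**Step 2: $\beta_{ji}\ge-P_{ji}(s_j)$.** We have $p_{ji}\le T_i$ everywhere, with equality below $s_j^*$. For either order of the endpoints, it follows that
$$P_{ji}(s_j^*)-P_{ji}(s_j)=\int_{s_j^*}^{s_j}p_{ji}(z)\,dz\le T_i(s_j-s_j^*).$$

**Step 3: Conclusion.** Outsiders play $s_j=r_j(S)$. By Step 2, each bracket in (C.1) is at least
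$$B_i(S)-\sum_{j\notin C}P_{ji}\big(r_j(S)\big).$$
If $S\ge S^*$, this is nonnegative by (10), since every $P_{ji}$ is nonnegative. If $S<S^*$, then $r_j(S)>\hat s_j$ and the sum vanishes. Thus (C.1) is nonnegative, and $X(C)\ge v(C)$. □

## Appendix D. Proof of Proposition 3

**Step 1: A flow at each stock.** Fix $S\ge S^*$, suppress it from the notation, and put $e_j=\min\{\delta_j,t-T_j\}$. We seek numbers $f_{ji}$, for $i\ne j$, such that
$$0\le f_{ji}\le T_i,\qquad \sum_{i\ne j}f_{ji}=e_j,\qquad \sum_{j\ne i}c_jf_{ji}\le\delta_i. \tag{D.1}$$
Form a network with a source, a sink, and two copies of $N$ whose nodes are written $j$ and $i'$. Its arcs are:

- from the source to $j$, with capacity $c_je_j$;
- from $j$ to $i'$ for $i\ne j$, with capacity $c_jT_i$;
- from $i'$ to the sink, with capacity $\delta_i$.

Consider the cuts whose source side meets the first copy in $J$. The least capacity among them is
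$$\sum_{j\notin J}c_je_j+\sum_{i\in N}\min\big\{\delta_i,\ T_i\,c(J\setminus\{i\})\big\}.$$
By (11), this is at least $\sum_jc_je_j$. In a finite network, the maximum flow equals the minimum cut capacity (Ford and Fulkerson, 1956). Some flow therefore saturates every source arc.

If $c_j>0$, let $f_{ji}$ be the flow from $j$ to $i'$ divided by $c_j$. If $c_j=0$, let $f_{ji}=e_jT_i/(t-T_j)$. These numbers satisfy (D.1).

**Step 2: Measurability.** The solutions of (D.1) form a compact convex set. Let $f(S)$ be its point of least Euclidean norm. On the box $0\le f_{ji}\le T_i$, minimize $\|f\|^2$ plus $n$ times the sum of the squared violations of the other constraints. The minimizer is unique and continuous in $(c,\delta)$, and it tends to $f(S)$ as $n\to\infty$. Hence $f$ is a Borel function of $S$.

**Step 3: The schedule.** The map $r_j$ is a homeomorphism from $[S^*,\infty)$ onto its image. On this image, put $p_{ji}(r_j(S))=f_{ji}(S)$. Elsewhere use the proportional schedule. Since $u_j'(r_j(S))-T_j=\delta_j(S)$, equation (7) holds.

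The function $r_j$ is monotone and locally Lipschitz, and $p_{ji}$ vanishes above $r_j(S^*)$. A change of variables therefore gives, for $S\ge S^*$,
$$\sum_{j\ne i}P_{ji}\big(r_j(S)\big)=\int_{S^*}^S\sum_{j\ne i}f_{ji}(y)\,|r_j'(y)|\,dy\le\int_{S^*}^S\delta_i(y)\,dy=B_i(S).$$
This is (10), and Lemma 2 applies. □

## Appendix E. Proof of Proposition 4

**(a) implies (b).** Sum the core inequalities of the single agents.

**(b) implies (c).** Both sides of (12) are continuous in $q$. If (12) fails, it therefore fails for some $J$ and some $q\in(0,1)$. For small $\varepsilon$, (4) and (5) then give a smooth economy in the class with $\sum_iv(\{i\})>W^*$.

**(c) implies (a).** We have the identity
$$\sum_{i\in N}\theta_i\,q\,\kappa(J\setminus\{i\})=\sum_{j\in J}\kappa_j\,q(1-\theta_j).$$
Subtracting the two sides of (12) from the corresponding sides of this identity turns (12) into
$$\sum_{j\in J}\kappa_j\min\{\theta_j(1-q),\ q(1-\theta_j)\}\le\sum_{i\in N}\theta_i\min\{1-q,\ q\,\kappa(J\setminus\{i\})\}. \tag{E.1}$$

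Take an economy in $\mathcal E(\theta,\kappa)$ and a stock $S\ge S^*$. Put $q=t/D'(S)\in(0,1]$. Then
$$T_i=\theta_i\,qD'(S),\qquad \delta_i(S)=\theta_i(1-q)D'(S).$$
Multiplying (E.1) by $D'(S)$ gives (11) with $c_j\equiv\kappa_j$. Proposition 3 supplies a core allocation of the form (8). □

## Appendix F. Proofs of Propositions 5 and 6

By Proposition 4, Proposition 5 reduces to the equivalence of (12) and (13) for a common bound $\kappa$.

**Step 1: Necessity of (13).** Take $J=N$ and $q<1$ close to $1$. The right side of (12) minus the left side is $(1-q)(1-\kappa)$, so $\kappa\le1$.

Next take $J=\{1,\dots,k\}$ with $k<I$, and $q=\theta_k$. The right side of (12) is zero, so the term $i=I$ on the left must vanish. This means $\theta_k(1+k\kappa)\le1$, which is the $k$-th condition in (13).

**Step 2: Sufficiency of (13).** The empty set satisfies (12), so let $|J|=k\ge1$. Put
$$a=q(1+k\kappa)-1,\qquad Z=\sum_{j\in J}(q-\theta_j)^+\ \ge\ kq-\theta(J).$$
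Inequality (12) reads
$$\big(1-\theta(J)\big)a^++\theta(J)(a-q\kappa)^+\le\kappa Z. \tag{F.1}$$
It is trivial if $a\le0$.

If $a\ge q\kappa$, its left side is $a-\theta(J)q\kappa$. It then holds because
$$\kappa\big(kq-\theta(J)\big)-\big(a-\theta(J)q\kappa\big)=(1-q)\big(1-\kappa\theta(J)\big)\ge0 .$$

It remains to treat $0<a<q\kappa$. If $J=N$, the left side of (F.1) is zero, so let $k<I$. Put $q_0=1/(1+k\kappa)$, so that $q=(1+a)q_0$. The smallest share in $J$ is at most $\theta_k$, and $\theta_k\le q_0$ by (13). Hence
$$Z\ge q-q_0=aq_0 .$$
Since $\kappa\le1$ and $k\ge1$, we also have
$$1-kq=q_0(1+k\kappa-k-ka)\le q_0(\kappa-a).$$
Using $1-\theta(J)\le1-kq+Z$ and $a<\kappa$, we conclude that
$$\big(1-\theta(J)\big)a\le aq_0(\kappa-a)+aZ\le Z(\kappa-a)+aZ=\kappa Z .$$
This proves Proposition 5.

**Step 3: The proportional schedule.** For this schedule and $S\ge S^*$,
$$p_{ji}\big(r_j(S)\big)\le\frac{\theta_i}{1-\theta_j}\,\delta_j(S)=\frac{\theta_j}{1-\theta_j}\,\delta_i(S).$$
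Under the hypothesis of Proposition 6, the numbers $f_{ji}=p_{ji}(r_j(S))$ therefore satisfy (D.1) with $c_j=\kappa_j$. Step 3 of Appendix D gives (10), and Lemma 2 applies.

For a common bound, the hypothesis is $\kappa\le1$ when the shares are equal, and $\kappa\le\theta_2/\theta_1$ when $I=2$. In both cases it coincides with (13). □

## References

Barrett, S. (1994). Self-enforcing international environmental agreements. *Oxford Economic Papers* 46, 878–894.

Chander, P., Tulkens, H. (1997). The core of an economy with multilateral environmental externalities. *International Journal of Game Theory* 26, 379–401.

Cornes, R., Hartley, R. (2007). Aggregative public good games. *Journal of Public Economic Theory* 9, 201–219.

Currarini, S., Marini, M. (2003). A sequential approach to the characteristic function and the core in games with externalities. In: Sertel, M., Koray, S. (eds.), *Advances in Economic Design*, Springer, 233–250.

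Fan, J., Wang, Y. (2025). The *w*-value: Market implementation and γ-core stability in pollution-control games. arXiv:2502.16800.

Ford, L. R., Fulkerson, D. R. (1956). Maximal flow through a network. *Canadian Journal of Mathematics* 8, 399–404.

Helm, C. (2001). On the existence of a cooperative solution for a coalitional game with externalities. *International Journal of Game Theory* 30, 141–146.

Hou, D., Lardon, A., Driessen, T. (2017). Stackelberg oligopoly TU-games: Characterization and nonemptiness of the core. *International Game Theory Review* 19.

Marini, M. (2013). The sequential core of an economy with environmental externalities. *Environmental Sciences* 1.

Mas-Colell, A., Silvestre, J. (1989). Cost share equilibria: A Lindahlian approach. *Journal of Economic Theory* 47, 239–256.

Stamatopoulos, G. (2018). On the γ-core of asymmetric aggregative games. MPRA Paper 88722.

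Varian, H. R. (1994). Sequential contributions to public goods. *Journal of Public Economics* 53, 165–186.
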